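# Efficient Bayes Estimates Imply the Bernstein–von Mises Theorem: Smooth Functionals under a Hellinger Rate Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves a converse to the semiparametric Bernstein–von Mises theorem at a fixed true density. Consider i.i.d. data, any sequence of priors whose posterior contracts at rate $o(n^{-1/4})$ in Hellinger distance, and a functional with a bounded influence function and a quadratic Hellinger remainder. We show that the posterior median is efficient if and only if the Bernstein–von Mises theorem holds. The same is true of the posterior mean when the functional is bounded and the posterior mass outside the contraction ball is $o_P(1/n)$. Influence functions with a moment of order $q>2$ are allowed at a faster rate.

We apply this to Hellinger projections on smooth compact parametric families, under the same conditions as for the mean. Efficiency forces the hierarchical Hellinger posterior to have twice the efficient variance. For the projection itself, intervals of the form posterior mean $\pm\,z$ standard deviations cannot asymptotically over-cover on average over the parameter. Fixed priors contracting at rate $O(n^{-1/4})$ violate both the converse for means and the coverage bound.

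## 1 Introduction

This paper asks whether a Bayesian non-parametric procedure can produce an efficient point estimate and still report the wrong uncertainty. Efficiency concerns one summary of the posterior, while the Bernstein–von Mises (BvM) theorem describes its center, spread and shape. The second property appears much stronger. We show that a Hellinger contraction rate makes the two equivalent for smooth functionals, whatever the form of the prior.

Throughout, $\mathbb X_n=(X_1,\dots,X_n)$ is an i.i.d. sample from a density $f$ with respect to a $\sigma$-finite measure on an arbitrary space. We write $\mathbb P_n\chi=n^{-1}\sum_i\chi(X_i)$ and $D_H(g,f)=\int(\sqrt g-\sqrt f)^2$. Our main example is the functional $T(g)$ that minimizes $D_H(g,f_\theta)$ over a parametric family.

Beran (1977) showed that $T$, applied to a kernel density estimate, can be both robust and efficient. Hooker and Vidyashankar (2014) used the distance as a Bayesian log likelihood. Wu and Hooker (2013) replaced the kernel estimate by a non-parametric posterior. They assumed a central limit theorem for the posterior *mean* density, their Condition A2, and combined it with further hypotheses to describe a whole posterior distribution. They left general conditions on the prior as an open problem, and later treated random histograms in detail (Wu and Hooker, 2018). Their argument suggests our question: how much of the posterior is already determined by the behavior of its mean?

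Existing semiparametric theory runs in the other direction. Bickel and Kleijn (2012), Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015) obtain BvM theorems by controlling the integrated likelihood under a shift of the parameter. Rosa (2026) replaces the shift by conditions on a prior-weighted divergence. Such conditions must be checked for each prior. Contraction alone does not give the theorem, which motivates the posterior corrections of Yiu et al. (2023). We know of no earlier result that recovers the BvM theorem at a fixed density from the efficiency of a Bayes estimate.

Our results are as follows. For bounded influence functions they need contraction at rate $o(n^{-1/4})$. Those involving means or variances also need a bounded functional and a polynomial bound on the remaining posterior mass.

1. Suppose a smooth functional has influence function $\psi$, and its posterior median or mean is asymptotically linear with influence function $\chi$. Then the posterior is asymptotically normal with variance $\int\chi\psi f$. Taking $\chi=\psi$ gives the converse BvM theorem.
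2. In a smooth compact family, efficiency of the one-step estimators $\hat\theta_1,\hat\theta_2$ of Wu and Hooker is equivalent to the BvM theorem for $T(g)$. It implies that their hierarchical posterior has twice the efficient variance.
3. Suppose the contraction conditions hold at almost every parameter in a box. Then intervals formed from the posterior mean and standard deviation of $T(g)$ have at most nominal limiting coverage on average. Equality holds exactly when the BvM theorem holds in Lebesgue measure.
4. The first result, for means, and the third both fail for a fixed prior with rate $O(n^{-1/4})$.

The proofs perturb the data and leave the prior alone. We resample slightly more than $\sqrt n$ observations from a tilted density. This moves a linear estimate by a known amount, and it multiplies the posterior by an exponential function of the functional.

Several ingredients have antecedents. In a normal location model, the posterior variance is the derivative of the posterior mean (Brown, 1971). Linear posterior means characterize conjugate priors (Diaconis and Ylvisaker, 1979), and there is a parallel result for medians (Letac et al., 2018; Barnes et al., 2024), which we use. Efron (2015) and Giordano and Broderick (2023) express the sensitivity of Bayes estimates through posterior covariances. Setting aside a few observations is familiar from the cavity method, and averaging over the parameter goes back to Le Cam (1953).

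Section 2 proves the equivalence and treats the one-step methods. Section 3 treats the hierarchical method, Section 4 studies robustness and coverage, and Section 5 gives the counterexamples.

## 2 One-step methods

Let $\Pi_n$ be priors on a set of densities for which $(g,x)\mapsto g(x)$ is measurable. We assume that the posterior $\Pi_n(dg\mid\mathbb X_n)\propto\prod_i g(X_i)\,\Pi_n(dg)$ exists with probability tending to one, and define it arbitrarily otherwise. Functionals, minimizers and medians are taken to be measurable.

We begin with a general real functional $F$ and the following conditions.

- **(H1)** There are $q\in(2,\infty]$, numbers $\epsilon_n\ge n^{-1/2}$ with $\epsilon_n^{2-2/q}=o(n^{-1/2})$, and measurable sets $B_n\subset\{g:D_H(g,f)\le\epsilon_n^2\}$ such that $\Pi_n(B_n^c\mid\mathbb X_n)=o_P(1)$.
- **(H2)** There is $\psi\in L_q(f)$ with $\int\psi f=0$ such that
$$\sup_{g\in B_n}\Big|F(g)-F(f)-2\int\psi\sqrt f\,(\sqrt g-\sqrt f)\Big|=o(n^{-1/2}).$$
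- **(H3)** $F$ is bounded and $\Pi_n(B_n^c\mid\mathbb X_n)=o_P(1/n)$.

**Remark 1.** For $q=\infty$ the rate is $\epsilon_n=o(n^{-1/4})$, and for $q=4$ it is $o(n^{-1/3})$. A remainder of order $D_H(g,f)$ suffices in (H2). The usual contraction argument (Ghosal et al., 2000) bounds the remaining posterior mass by $O_P(e^{-cn\epsilon_n^2})$, which is $o_P(1/n)$ when $n\epsilon_n^2/\log n\to\infty$.

We now construct the perturbation. Put
$$L(g)=\sqrt n\{F(g)-F(f)\},\qquad \gamma_n=\sqrt n\,\epsilon_n^{2-2/q}\to0,\qquad \sigma^2=\int\psi^2f .$$
If $q=\infty$, let $\psi_n$ be a bounded version of $\psi$. Otherwise let $\psi_n$ be $\psi1\{|\psi|\le\epsilon_n^{-2/q}\}$ minus its mean under $f$. Set $\psi_n=0$ where $f=0$. Then $\|\psi_n\|_\infty=O(\epsilon_n^{-2/q})$ and $\|\psi_n-\psi\|_{L_2(f)}=O(\epsilon_n^{1-2/q})$.

Since $2\sqrt f(\sqrt g-\sqrt f)=g-f-(\sqrt g-\sqrt f)^2$, every density $g$ satisfies
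$$\Big|2\int\psi\sqrt f(\sqrt g-\sqrt f)-\int\psi_ng\Big|\le C\big\{\epsilon_n^{1-2/q}D_H(g,f)^{1/2}+\epsilon_n^{-2/q}D_H(g,f)\big\}.\tag{1}$$
Hence
$$\sup_{g\in B_n}\Big|L(g)-\sqrt n\int\psi_ng\Big|\to0.\tag{2}$$

Let $\rho_n=\gamma_n^{1/2}/(n\epsilon_n^2)$, which tends to zero. Form $S\subset\{1,\dots,n\}$ by including each index independently with probability $\rho_n$, independently of the data. For fixed $t\in\mathbb R$ put $h=t\psi_n/(\rho_n\sqrt n)$, so that $\|h\|_\infty=O(\gamma_n^{1/2})$. For large $n$, obtain $\mathbb X_n^t$ by replacing the observations indexed by $S$ with independent draws from $f(1+h)$. For $t=0$ we take $\mathbb X_n^0=\mathbb X_n$.

The sample $\mathbb X_n^t$ is i.i.d. from $p_{n,t}=f(1+t\psi_n/\sqrt n)$, and
$$\sqrt n(\sqrt{p_{n,t}}-\sqrt f)\to t\psi\sqrt f/2\quad\text{in }L_2 .\tag{3}$$
Its log likelihood ratio is therefore $t\sqrt n\,\mathbb P_n\psi-t^2\sigma^2/2+o_P(1)$, and its law is contiguous to that of $\mathbb X_n$ (van der Vaart, 1998, Lemma 25.14). Every $o_P$ statement about $\mathbb X_n$ thus holds for $\mathbb X_n^t$.

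Let $\mathcal B$ be the $\sigma$-field generated by $S$ and the observations outside $S$. Define the $\mathcal B$-measurable probability measures
$$Q_t(dg)\propto e^{tL(g)}\,1_{B_n}(g)\prod_{i\notin S}g(X_i)\,\Pi_n(dg).$$
They exist with probability tending to one, by (H1) and because $L$ is bounded on $B_n$. They form an exact exponential family in $t$. Write $m_t$ and $s_t$ for the mean and standard deviation of $L$ under $Q_t$, and $\hat m_t$ and $\hat s_t$ for those under $\Pi_n(\cdot\mid\mathbb X_n^t)$.

**Lemma 1.** *Under (H1) and (H2), for every fixed $t$,*
$$\|\Pi_n(\cdot\mid\mathbb X_n^t)-Q_t\|_{TV}=o_P(1).$$
*If (H3) also holds, then*
$$|\hat m_t-m_t|=o_P(1)\Big(1+\int|L-m_t|\,dQ_t\Big),\qquad|\hat s_t-s_t|=o_P(1)(1+s_t).$$

**Proof.** Let $N=|S|$ and $W(g)=\prod_{i\in S}(g/f)(X_i^t)$. For $g\in B_n$ put $u=\int hg=\int h(g-f)$, so that $|u|\le2\epsilon_n$ for large $n$. The mass of $g$ on $\{f=0\}$ is at most $\epsilon_n^2$. If $Y$ has density $f(1+h)$, then uniformly on $B_n$,
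$$E\frac gf(Y)=1+u+O(\epsilon_n^2),$$
$$E\sqrt{\frac gf(Y)}=\frac12\int\{g+f-(\sqrt g-\sqrt f)^2\}(1+h)=1+\frac u2+O(\epsilon_n^2).$$
Both $\log E(W\mid\mathcal B)$ and $2\log E(\sqrt W\mid\mathcal B)$ therefore equal $Nu+O(N\epsilon_n^2)$.

We have $E\,N\epsilon_n^2=\gamma_n^{1/2}$ and $E(N-n\rho_n)^2\epsilon_n^2\le\gamma_n^{1/2}$. Also $n\rho_nu=tL(g)+o(1)$ by (2). So for $U(g)=W(g)e^{-tL(g)}$, both $E(U\mid\mathcal B)$ and $E(\sqrt U\mid\mathcal B)$ tend to one in probability, uniformly on $B_n$. It follows that $E\{(\sqrt U-1)^2\mid\mathcal B\}$ tends to zero uniformly. The Cauchy–Schwarz inequality gives
$$\sup_{g\in B_n}E\big(|U(g)-1|\,\big|\,\mathcal B\big)=o_P(1).$$

Let $\varphi\ge0$ be any bounded function on $B_n$, possibly depending on $n$ and $\mathcal B$. Fubini's theorem and Markov's inequality give $\int\varphi|U-1|\,dQ_t=o_P(1)\int\varphi\,dQ_t$. In particular $\int U\,dQ_t=1+o_P(1)$. The posterior given $\mathbb X_n^t$, conditioned on $B_n$, has density $U/\int U\,dQ_t$ with respect to $Q_t$. Hence
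$$\int\varphi\;d\big|\Pi_n(\cdot\mid\mathbb X_n^t,B_n)-Q_t\big|=o_P(1)\int\varphi\,dQ_t.\tag{4}$$
Taking $\varphi=1$ and using (H1) with contiguity proves the first claim.

Under (H3), $|L-m_t|=O(\sqrt n)$, so $B_n^c$ contributes $o_P(1)$ to the first two posterior moments of $L-m_t$. The choice $\varphi=|L-m_t|$ gives the claim for means. The choice $\varphi=(L-m_t)^2$ then gives $\hat s_t^2=s_t^2+o_P(1)(1+s_t^2)$, which implies the last claim. $\Box$

We can now state the main result. For a law $\lambda$ on $\mathbb R$, write $\lambda^{(t)}$ for the probability measure proportional to $e^{tx}\lambda(dx)$.

**Theorem 1.** *Assume (H1) and (H2). Let $\chi\in L_2(f)$ have mean zero, let $b_n$ be any constants, and put*
$$C_n=b_n+\mathbb P_n\chi,\qquad v=\int\chi\psi f .$$
*The following are equivalent.*

*(a) A posterior median of $F(g)$ equals $C_n+o_P(n^{-1/2})$.*

*(b) $v\ge0$, and the posterior law of $\sqrt n\{F(g)-C_n\}$ converges weakly to $N(0,v)$ in probability.*

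*If (H3) also holds, they are equivalent to*

*(c) The posterior mean of $F(g)$ equals $C_n+o_P(n^{-1/2})$,*

*and they imply that $n\operatorname{Var}\{F(g)\mid\mathbb X_n\}\to v$ in probability.*

**Proof.** Clearly (b) implies (a). Assume either (a), or (c) together with (H3). Define the $\mathcal B$-measurable variable
$$c_n=\sqrt n\{b_n-F(f)\}+n^{-1/2}\sum_{i\notin S}\chi(X_i).$$
The sum $n^{-1/2}\sum_{i\in S}\chi(X_i^t)$ has mean $t\int\chi\psi_nf\to tv$ and variance at most $2\rho_n\int\chi^2f\to0$. Therefore
$$\sqrt n\{C_n(\mathbb X_n^t)-F(f)\}=c_n+tv+o_P(1).\tag{5}$$

Let $\lambda_n$ be the law of $L-c_n$ under $Q_0$, and put $\Lambda_n(t)=\int e^{tx}\lambda_n(dx)$. The law of $L-c_n$ under $Q_t$ is $\lambda_n^{(t)}$. We combine contiguity, (5) and Lemma 1. In case (a) they give, for every $\eta>0$,
$$\lambda_n^{(t)}(-\infty,tv+\eta]\ge\tfrac12-o_P(1),\qquad\lambda_n^{(t)}[tv-\eta,\infty)\ge\tfrac12-o_P(1).\tag{6}$$
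In case (c) they give
$$\int x\,d\lambda_n^{(t)}=tv+o_P(1)\Big(1+\int|x|\,d\lambda_n^{(t)}\Big).\tag{7}$$
Any subsequence has a further one along which these error terms vanish almost surely for all rational $t$ and $\eta$. Fix an outcome for which they do.

*The Laplace transforms are bounded.* We consider rational $t>0$; negative $t$ is symmetric. Under (6), $\{\frac12-o(1)\}\Lambda_n(t)\le e^{t(tv+\eta)}$, so
$$\limsup_n\Lambda_n(t)\le2e^{t^2v}.\tag{8}$$
Under (7), we need only consider those $n$ with $\Lambda_n(t)\ge1$. Since $2|x|e^{tx}\le1/t$ for $x<0$, they satisfy
$$\int|x|\,d\lambda_n^{(t)}\le\int x\,d\lambda_n^{(t)}+1/t.$$
Substitution in (7) bounds $\int x\,d\lambda_n^{(t)}$ from above. Convexity of $\log\Lambda_n$ gives $\log\Lambda_n(t)\le t\int x\,d\lambda_n^{(t)}$, so $\Lambda_n(t)$ is again bounded.

Thus $(\lambda_n)$ is tight. If $\lambda_n\to\lambda$ weakly along a subsequence, then $\lambda$ has a finite Laplace transform $\Lambda$ on $\mathbb R$. By uniform integrability, $\Lambda_n\to\Lambda$ and $\lambda_n^{(t)}\to\lambda^{(t)}$, with convergence of all moments.

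*The limit is normal.* In case (c), (7) gives $(\log\Lambda)'(t)=tv$ for rational $t$, and so for all $t$. Hence $v\ge0$ and $\lambda=N(0,v)$.

In case (a), (6) shows that $tv$ is a median of $\lambda^{(t)}$ for rational $t$. This extends to real $t$ because $t\mapsto\lambda^{(t)}$ is continuous in total variation. Letac et al. (2018) proved that if a law $P$ has a finite Laplace transform on $\mathbb R$ and $t$ is a median of $P^{(t)}$ for every $t$, then $P=N(0,1)$. For $v>0$, rescaling by $\sqrt v$ gives $\lambda=N(0,v)$. For $v\le0$, (8) makes $\Lambda$ bounded, so $\lambda=\delta_0$, and (8) then forces $v=0$.

We conclude that $\lambda_n\to N(0,v)$ in probability, together with its moments. Lemma 1 and (5) at $t=0$ give (b). Under (H3) they also give (c) and convergence of the variance. $\Box$

**Remark 2.** An estimator is *efficient* if it equals $F(f)+\mathbb P_n\psi+o_P(n^{-1/2})$. This is equivalent to being regular with the optimal normal limit (van der Vaart, 1998, Lemma 25.23). With $b_n=F(f)$ and $\chi=\psi$, statement (b) is the BvM theorem. In a semiparametric submodel the efficient $\chi$ is an orthogonal projection of $\psi$. Then $v=\int\chi^2f$, and (b) is the BvM theorem for that submodel.

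**Remark 3.** The proof never compares different sample sizes, so Theorem 1 holds along any subsequence.

Lemma 1 also describes the limits that can occur without asymptotic linearity.

**Theorem 2.** *Assume (H1), (H2) and $\sigma^2>0$. Suppose that $\Pi_n(|L|>K_n\mid\mathbb X_n)=o_P(1)$ whenever $K_n\to\infty$. Let $\nu_n$ be the posterior law of $L$ and let $Z_n=\sqrt n\,\mathbb P_n\psi$. Every subsequence has a further one along which $(Z_n,\nu_n)$ converges in distribution to $(Z,\lambda^{(Z/\sigma^2)})$. Here $Z\sim N(0,\sigma^2)$, and $\lambda$ is a random law, independent of $Z$, with finite Laplace transform.*

**Proof.** Let $\lambda_n$ be the law of $L$ under $Q_0$. By contiguity and Lemma 1, each sequence $(\lambda_n^{(t)})$ is tight as a sequence of random probability measures. Pass to a subsequence along which $Z_n$ and the $\lambda_n^{(t)}$, $t\in\mathbb Q$, converge jointly, and take an almost sure representation.

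If $\lambda_n^{(t)}[-K,K]\ge\frac12$, then $\int e^{tx}d\lambda_n\le2e^{|t|K}$. As in Theorem 1, the limits are therefore the tilts $\nu^{(t)}$ of one random law $\nu$ with finite Laplace transform.

By Lemma 1 and (5), the pair $(Z_n,\nu_n)$ computed from $\mathbb X_n^t$ converges to $(Z+t\sigma^2,\nu^{(t)})$. By Le Cam's third lemma, this limit has density $e^{tZ-t^2\sigma^2/2}$ relative to the law of $(Z,\nu)$. The measure $\lambda=\nu^{(-Z/\sigma^2)}$ is unchanged when $(Z,\nu)$ is replaced by $(Z+t\sigma^2,\nu^{(t)})$. Hence
$$E\,\varphi(\lambda)e^{tZ}=e^{t^2\sigma^2/2}E\,\varphi(\lambda)$$
for all bounded measurable $\varphi$ and rational $t$. Uniqueness of Laplace transforms gives independence. $\Box$

The limit is the posterior for one observation $Z\sim N(x,\sigma^2)$ under the random prior $e^{x^2/(2\sigma^2)}\lambda(dx)$. The BvM theorem is the case in which this prior is flat.

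We now return to minimum Hellinger distance estimation, with the following conditions on the family and the prior.

- **(M)** $\Theta\subset\mathbb R^p$ is compact. The map $\theta\mapsto r_\theta=\sqrt{f_\theta}\in L_2$ is continuous and injective. On the interior of $\Theta$ it is twice continuously differentiable, and $I_\theta=4\int\dot r_\theta\dot r_\theta^T$ is nonsingular.
- **(R)** At the interior point $\theta_0$, the score $\dot\ell_{\theta_0}=2\dot r_{\theta_0}/r_{\theta_0}$ lies in $L_q(f_{\theta_0})$ for some $q\in(2,\infty]$. For some $\epsilon_n$ as in (H1), $\Pi_n\{D_H(g,f_{\theta_0})>\epsilon_n^2\mid\mathbb X_n\}=o_P(1/n)$ under $f_{\theta_0}$.

Because $r_\theta\ge0$, its derivative vanishes almost everywhere on $\{r_\theta=0\}$, and $\dot r_\theta=\dot\ell_\theta r_\theta/2$.

Let $g_n^*$ be the posterior mean density. The first two estimators of Wu and Hooker (2013), and the posterior mean of $T$, are
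$$\hat\theta_1=T(g_n^*),\qquad\hat\theta_2=\operatorname*{argmin}_\theta\int D_H(g,f_\theta)\,\Pi_n(dg\mid\mathbb X_n),\qquad\bar\theta=\int T(g)\,\Pi_n(dg\mid\mathbb X_n).$$

**Theorem 3.** *Assume (M) and (R), and put $\psi=I_{\theta_0}^{-1}\dot\ell_{\theta_0}$. Then $\hat\theta_1$, $\hat\theta_2$ and $\bar\theta$ differ by $o_P(n^{-1/2})$. They are efficient if and only if the posterior law of $\sqrt n\{T(g)-\theta_0-\mathbb P_n\psi\}$ converges weakly to $N(0,I_{\theta_0}^{-1})$ in probability.*

**Proof.** Write $f=f_{\theta_0}$. By Lemma 2(i) in the Appendix, every density $g$ satisfies
$$T(g)-\theta_0=2\int\psi\sqrt f(\sqrt g-\sqrt f)+O\{D_H(g,f)\}.\tag{9}$$
So each $F=a^TT$ satisfies (H1)–(H3), with $B_n$ the Hellinger ball in (R).

The posterior mean of $D_H(g,f)$ is $O_P(\epsilon_n^2)$. By convexity, so are $D_H(g_n^*,f)$ and $\|\bar r-\sqrt f\|^2$, where $\bar r$ is the posterior mean of $\sqrt g$. Since $\hat\theta_2$ maximizes $\int r_\theta\bar r$, Lemma 2(i) and the posterior average of (9) give $\hat\theta_2=\bar\theta+O_P(\epsilon_n^2)$.

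By (1) and (9), applied to each coordinate, both $\bar\theta$ and $\hat\theta_1$ equal $\theta_0+\int\psi_ng_n^*+o_P(n^{-1/2})$. Theorem 1 and the Cramér–Wold device complete the proof. $\Box$

## 3 Hierarchical Method

Given a prior density $\pi$ on $\Theta$, the hierarchical Hellinger posterior of Wu and Hooker (2013) has density
$$\Pi^H(\theta\mid\mathbb X_n)=\int\pi_n(\theta\mid g)\,\Pi_n(dg\mid\mathbb X_n),\qquad\pi_n(\theta\mid g)=\frac{\pi(\theta)e^{-2nD_H(g,f_\theta)}}{\int\pi(\vartheta)e^{-2nD_H(g,f_\vartheta)}d\vartheta}.$$
Let $\hat\theta_4$ be its mean. Efficiency of this one estimate determines the limit of the whole distribution.

**Theorem 4.** *Assume (M) and (R), and let $\pi$ be continuous and positive at $\theta_0$. Then $\hat\theta_4=\hat\theta_2+o_P(n^{-1/2})$. If $\hat\theta_4$ is efficient, the law of $\sqrt n(\theta-\hat\theta_2)$ under $\Pi^H$ converges to $N(0,2I_{\theta_0}^{-1})$ in total variation, in probability.*

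**Proof.** By Lemma 2(ii), uniformly in $g\in B_n$, the law of $\sqrt n\{\theta-T(g)\}$ under $\pi_n(\cdot\mid g)$ tends to $N(0,I_{\theta_0}^{-1})$ in total variation, and its mean tends to zero. The set $B_n^c$ has posterior mass $o_P(1/n)$ and $\Theta$ is bounded. Hence $\hat\theta_4=\bar\theta+o_P(n^{-1/2})$, and Theorem 3 gives the first claim.

The same facts show that the law of $\sqrt n(\theta-\hat\theta_2)$ is, up to $o_P(1)$ in total variation, the convolution of $N(0,I_{\theta_0}^{-1})$ with the posterior law of $\sqrt n\{T(g)-\hat\theta_2\}$. Under efficiency the latter tends weakly to $N(0,I_{\theta_0}^{-1})$, by Theorem 3. Convolution with a normal density turns weak convergence into pointwise convergence of densities, and Scheffé's lemma applies. $\Box$

**Remark 4.** Theorem 5 of Wu and Hooker (2013) states the limiting variance $I_{\theta_0}^{-1}$. One of its hypotheses is that $n\int D_H(g,g_n^*)\,\Pi_n(dg\mid\mathbb X_n)\to0$. Under (M) and (R), this hypothesis and (9) make the posterior of $\sqrt n\{T(g)-\hat\theta_1\}$ degenerate. By Theorem 3, it is therefore incompatible with efficiency in the sense of Remark 2.

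## 4 Robustness and coverage properties

Robust estimators often give up some efficiency and report wider intervals in return. One might hope to obtain this behavior for $T(g)$ by a suitable choice of prior. Under (M) and (R), the intervals do not widen.

**Corollary 1.** *Assume (M) and (R). Suppose that $\hat\theta_1=\theta_0+\mathbb P_n\chi+o_P(n^{-1/2})$, where $\chi$ is centered and square integrable and $\int\chi\dot\ell_{\theta_0}^Tf_{\theta_0}$ is the identity matrix. Then the posterior law of $\sqrt n\{T(g)-\hat\theta_1\}$ tends weakly to $N(0,I_{\theta_0}^{-1})$ in probability, while $\sqrt n(\hat\theta_1-\theta_0)$ has asymptotic covariance*
$$I_{\theta_0}^{-1}+\int(\chi-\psi)(\chi-\psi)^Tf_{\theta_0}.$$

**Proof.** We have $\int\chi\psi^Tf_{\theta_0}=I_{\theta_0}^{-1}$, so $\chi-\psi$ is orthogonal to $\psi$. By Theorem 3, $\bar\theta$ has the same expansion as $\hat\theta_1$. Apply Theorem 1 to each $a^TT$. $\Box$

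The matrix condition says that $\hat\theta_1$ is regular in the parametric model. If such an estimate has bounded influence while the score is unbounded, some credible interval is too short.

The next theorem assumes nothing about the estimator. Let $J$ be a closed box of positive volume in the interior of $\Theta$. Fix $a\ne0$ and $z>0$, and put $\sigma_\theta^2=a^TI_\theta^{-1}a$. Let $V_n$ be the posterior variance of $a^TT(g)$, and define the average coverage
$$\mathrm{cov}_n=\frac1{|J|}\int_JP_\theta\big(|a^T\bar\theta-a^T\theta|\le z\sqrt{V_n}\big)\,d\theta .$$
We say that a limit statement holds *in measure* if every subsequence has a further one along which it holds for almost every $\theta\in J$.

**Theorem 5.** *Assume (M), and assume (R) at almost every point of $J$. Then*
$$\limsup_n\mathrm{cov}_n\le2\Phi(z)-1.$$
*Moreover, the following are equivalent.*

*(i) $\mathrm{cov}_n\to2\Phi(z)-1$.*

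*(ii) In measure, $\sqrt n\,a^T(\hat\theta_1-\theta)$ converges in distribution to $N(0,\sigma_\theta^2)$ under $f_\theta$.*

*(iii) In measure, the BvM theorem holds for $a^TT(g)$ under $f_\theta$.*

**Proof.** *Step 1: a bound on the average variance.* For $K\ge1$ define
$$\Gamma_K(e,s)=\min\Big\{\frac{s^2}{1+e^2/K^2},\,K^2\Big\}.$$
This is a uniformly continuous function of the direction of the vector $((1+e^2/K^2)^{1/2},s)$. Consequently
$$|e'-e|+|s'-s|=o(1+|e|+s)\quad\text{implies}\quad\Gamma_K(e',s')-\Gamma_K(e,s)\to0.\tag{10}$$
Put
$$G_n(\theta)=E_\theta\,\Gamma_K\big(\sqrt n\,a^T(\bar\theta-\theta)/\sigma_\theta,\ \sqrt{nV_n}/\sigma_\theta\big).$$

Fix $\theta$ at which (R) holds, and use the construction of Section 2 with $f=f_\theta$ and $F=a^TT$. Let $\theta_t=\theta+tI_\theta^{-1}a/\sqrt n$, so that $a^T\theta_t=a^T\theta+t\sigma_\theta^2/\sqrt n$. By (3) and (M), $D_H(f_{\theta_t},p_{n,t})=o(1/n)$. The laws of the corresponding samples therefore merge in total variation.

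Put $e_t=(m_t-t\sigma_\theta^2)/\sigma_\theta$. Lemma 1 and (10) give, for each $t$,
$$G_n(\theta_t)=E\,\Gamma_K(e_t,s_t/\sigma_\theta)+o(1).$$
Because $(Q_t)$ is an exponential family, $dm_t/dt=s_t^2$, and so $s_t^2/\sigma_\theta^2=1+\sigma_\theta^{-1}de_t/dt$. For every $\tau>0$,
$$\int_{-\tau}^\tau\frac{s_t^2/\sigma_\theta^2}{1+e_t^2/K^2}\,dt\le2\tau+\frac K{\sigma_\theta}\Big[\arctan\frac{e_t}K\Big]_{-\tau}^\tau\le2\tau+\frac{4K}{\sigma_\theta}.$$
By bounded convergence,
$$\limsup_n\frac1{2\tau}\int_{-\tau}^\tau G_n(\theta_t)\,dt\le1+\frac{2K}{\tau\sigma_\theta}.$$

The map $\theta\mapsto I_\theta^{-1}a$ is continuously differentiable near $J$. So $\theta\mapsto\theta_t$ is eventually injective on $J$, with displacement tending to zero and Jacobian tending to one uniformly. Since $0\le G_n\le K^2$,
$$\int_JG_n(\theta_t)\,d\theta=\int_JG_n(\theta)\,d\theta+o(1)$$
uniformly in $|t|\le\tau$. Integrating over $J$, applying Fatou's lemma and letting $\tau\to\infty$ gives
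$$\limsup_n\frac1{|J|}\int_JG_n(\theta)\,d\theta\le1.\tag{11}$$

*Step 2: comparison with a parametric posterior.* Let $\theta$ be uniform on $J$, and draw $\mathbb X_n$ from $f_\theta$. Let $\tilde\theta$ be the coordinatewise median of $\theta$ given $\mathbb X_n$. Under (M), the parametric BvM theorem holds in total variation at every interior point of $J$ (van der Vaart, 1998, Theorem 10.1 and Lemma 10.6). Hence $\tilde\theta$ is efficient at these points. Also, the conditional law of
$$N_n=\sqrt n\,a^T(\tilde\theta-\theta)/\sigma_{\tilde\theta}$$
given $\mathbb X_n$ tends to $N(0,1)$ in total variation, in probability.

The variables $d_n=\sqrt n\,a^T(\bar\theta-\tilde\theta)/\sigma_{\tilde\theta}$ and $w_n=\sqrt{nV_n}/\sigma_{\tilde\theta}$ are functions of the data, and
$$\mathrm{cov}_n=P(|d_n+N_n|\le zw_n).$$
In expectations of bounded functions we may replace $N_n$ by an independent standard normal $N$, at a cost $o(1)$. By (10) and (11), $\limsup_nE\,\Gamma_K(d_n+N,w_n)\le1$ for every $K$. Lemma 3 in the Appendix now gives the coverage bound.

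*Step 3: the equivalences.* Under (i), Lemma 3 gives $d_n\to0$ in probability under the joint law. Under (ii), Theorem 3 and bounded convergence give $P(|d_n+N|\le z)\to2\Phi(z)-1$. Lemma 3, with $w_n$ replaced by $1$, again gives $d_n\to0$.

In either case $a^T\bar\theta$ is efficient in measure, so Theorem 1 and Remark 3 give (iii). Conversely, (iii) and Theorem 1 show that, in measure, $a^T\bar\theta$ is efficient and $nV_n\to\sigma_\theta^2$. This gives (ii) by Theorem 3, and (i) by bounded convergence. $\Box$

**Remark 5.** Statement (ii) is the kind of conclusion that Wu and Hooker (2013) draw from their Condition A2. It requires neither regularity nor a linear expansion. The coverage bound contrasts with the conservative intervals that undersmoothing priors can give for functionals estimated at slower rates (Knapik et al., 2011).

## 5 Examples at the critical rate

We now show that $o(n^{-1/4})$ cannot be replaced by $O(n^{-1/4})$ in Theorem 1 or Theorem 5. The construction uses oscillations too fine for the data to detect, as in Barron et al. (1999).

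**Theorem 6.** *There is a family satisfying (M), with $\Theta=[1/4,3/4]$ and bounded scores, for which the following hold.*

*(i) There is a fixed prior such that, at every interior $\theta_0$, the estimate $\bar\theta$ is efficient but the posterior law of $\sqrt n\{T(g)-\bar\theta\}$ tends to*
$$\tfrac12N(\sigma^2,\sigma^2)+\tfrac12N(-\sigma^2,\sigma^2),\qquad\sigma^2=\theta_0(1-\theta_0).$$
*The interval $\bar\theta\pm z\sqrt{V_n}$ has limiting coverage greater than $2\Phi(z)-1$.*

*(ii) For each $z,\delta>0$ there is a fixed prior such that, at $\theta_0=1/2$, the estimate $\bar\theta$ is efficient but this interval eventually has coverage below $\delta$.*

*In both cases $\Pi\{D_H(g,f_{\theta_0})>Cn^{-1/2}\mid\mathbb X_n\}=O_P(e^{-c\sqrt n})$ for some $c,C>0$.*

**Proof.** The sample space is $(\{0,1\}\times[0,1])\cup\{*\}$. It carries counting measure times Lebesgue measure, together with a unit mass at $*$. Let $f_\theta(y,u)=\theta^y(1-\theta)^{1-y}$ and $f_\theta(*)=0$. The mean $\bar Y$ of the binary coordinates is efficient.

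Let $\xi_j$ be the Rademacher functions on $[0,1]$, and let $p_\eta$ be the Bernoulli law with log odds $\eta$. Fix $A\ge1$. For $0<w<1/(2A)$ and $|\zeta|\le A$, define
$$g(*)=w,\qquad g(y,u)=(1-w)\,p_\eta(y)\big[1+\alpha\,\xi_j(u)1\{y=y_\zeta\}\big].$$
Here $y_\zeta=1\{\zeta<0\}$, and $\alpha\in[0,1]$ solves $(1+\sqrt{1-\alpha^2})/2=e^{-w|\zeta|}$. Then $\alpha^2\le4Aw$ and $(\int_0^1\sqrt{1+\alpha\xi_j})^2=e^{-w|\zeta|}$. Maximizing $\int\sqrt{gf_\theta}$ gives
$$\operatorname{logit}T(g)=\eta+w\zeta\tag{12}$$
whenever the resulting value lies in $\Theta$. Also
$$D_H(g,f_{\theta_0})\le C\{w+(\eta-\operatorname{logit}\theta_0)^2\}.\tag{13}$$

Given $(\eta,w,\zeta)$, let $j$ be uniform on $\{1,\dots,\lceil e^{1/w^2}\rceil\}$. After averaging over $j$, the likelihood has the form $(1-w)^n\prod_ip_\eta(Y_i)\,R$. The Rademacher functions are independent under the uniform law. So, given the $Y_i$, the factor $R$ has mean one and variance at most $\exp(4Anw-w^{-2})$. This is $O(e^{-n/5})$ for $w\le2/\sqrt n$.

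Let $\Pi^\circ$ be the posterior of $(\eta,w,\zeta)$ computed without $R$. For both priors below we check that, for each $\kappa>0$,
$$\Pi^\circ(|\sqrt n\,w-1|>\kappa)=O_P(e^{-c_\kappa\sqrt n}).\tag{14}$$
Fubini's theorem then gives $\int|R-1|\,d\Pi^\circ=O_P(e^{-c\sqrt n})$. Since $T$ is bounded, we may calculate with $\Pi^\circ$.

(i) Take $A=1$ and three independent variables: $\eta$ standard normal, $\zeta$ a fair sign, and $w$ with density proportional to $e^{-1/w}$. They remain independent under $\Pi^\circ$. The density of $w$ becomes proportional to $e^{-1/w}(1-w)^n$. This gives (14), because $x+1/x$ has its unique minimum at $x=1$.

The posterior of $\eta$ is that of a Bernoulli model with a normal prior. It is asymptotically normal, with convergence of moments, and it gives mass $O_P(e^{-c\sqrt n})$ to $|\eta-\operatorname{logit}\theta_0|>n^{-1/4}$. Now (13) gives the contraction bound. By (12) and the delta method, the law of $\sqrt n\{T(g)-\bar Y\}$ tends to the stated mixture, with its first two moments. The mixture has mean zero and variance $\sigma^2+\sigma^4>\sigma^2$.

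(ii) Fix $\beta\in(0,1)$. Define $H(0)=0$ and $H'(x)=(\beta/4)\max\{-A,\min(x,A)\}$. Give $(\eta,w)$ a density proportional to
$$\exp\{H(\eta/w)-1/w\}\,1\{|\eta|\le w^{3/4},\ 0<w<1/(2A)\},$$
and set $\zeta=-4H'(\eta/w)$.

On the support, $0\le H(\eta/w)\le Aw^{-1/4}$. Divide the Bernoulli likelihood by its maximum and integrate out $\eta$. This multiplies $e^{-1/w}(1-w)^n$ by a factor at most $2\exp(Aw^{-1/4})$. For $\sqrt n\,w\in[1/2,2]$, the reciprocal of that factor is $O_P(\sqrt n)$ uniformly. So (14) still holds, and (13) gives the contraction bound.

Put $Z_n=\sqrt n\operatorname{logit}\bar Y$, which tends in law to $N(0,4)$. By (14) and dominated convergence, the posterior of $x=\sqrt n\,\eta$ is approximated, together with its moments, by the density proportional to
$$\exp\{H(x)-(x-Z_n)^2/8\}.$$
By (12), $4\sqrt n\{T(g)-1/2\}$ is approximated in posterior mean square by $x-4H'(x)$. Integration by parts shows that this variable has mean exactly $Z_n$ under the displayed density. Thus $\bar\theta=\bar Y+o_P(n^{-1/2})$.

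For each fixed value of $Z_n$, the variance of $x-4H'(x)$ tends to $4(1-\beta)$ as $A\to\infty$. This follows by dominated convergence, since $H(x)\uparrow\beta x^2/8$. The upper limit of the coverage is therefore at most $2\Phi(z\sqrt{1-\beta})-1+o(1)$ as $A\to\infty$. Choose $\beta$ close to one and then $A$ large. $\Box$

## 6 Discussion

Under (H1) and (H2), a prior cannot give an efficient posterior median together with a non-normal posterior limit, or a normal limit with the wrong variance. Under (M) and (R), asymptotic linearity of $T(g_n^*)$ with the efficient influence function determines the limits of both the projected and the hierarchical posterior. The factor two in the hierarchical variance therefore cannot be removed by changing the non-parametric prior while keeping (R) and efficiency.

Our results do not establish efficiency for any particular prior. They reduce the BvM theorem to a contraction rate and an expansion of one estimator, and they show that this expansion is necessary. The rate is sharp for bounded influence functions; we have not shown that it is sharp for finite $q$. Theorem 5 concerns intervals built from the mean and variance, and we do not know whether its bound holds for equal-tailed intervals. The minimum probability estimator $\hat\theta_3$ of Wu and Hooker also remains to be studied.

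## Appendix

The first lemma collects standard expansions, of the kind used by Beran (1977) and Hooker and Vidyashankar (2014).

**Lemma 2.** *Assume (M), and let $\theta_0$ be interior.*

*(i) If $\vartheta(u)$ maximizes $\int r_\theta u$ over $\Theta$, then uniformly over $\|u\|\le1$,*
$$\vartheta(u)-\theta_0=4I_{\theta_0}^{-1}\int\dot r_{\theta_0}(u-r_{\theta_0})+O(\|u-r_{\theta_0}\|^2).$$

*(ii) Let $\pi$ be continuous and positive at $\theta_0$, and let $D_H(g_n,f_{\theta_0})\to0$. Under $\pi_n(\cdot\mid g_n)$, the law of $\sqrt n\{\theta-T(g_n)\}$ tends to $N(0,I_{\theta_0}^{-1})$ in total variation, and its mean tends to zero.*

**Proof.** (i) Put $\Delta=\|u-r_{\theta_0}\|$. Since $\Theta$ is bounded, we need only consider small $\Delta$. The point $\vartheta=\vartheta(u)$ minimizes $\|r_\theta-u\|$, so $\|r_\vartheta-r_{\theta_0}\|\le2\Delta$. Compactness, injectivity and nonsingularity give $|\vartheta-\theta_0|=O(\Delta)$. In particular $\vartheta$ is interior. Since $\int\dot r_\vartheta r_\vartheta=0$, the first-order condition reads
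$$0=\int\dot r_\vartheta(u-r_\vartheta)=\int\dot r_{\theta_0}(u-r_{\theta_0})-\tfrac14I_{\theta_0}(\vartheta-\theta_0)+O(\Delta^2).$$

(ii) The Hessian of $\theta\mapsto D_H(g,f_\theta)$ is $-2\int\ddot r_\theta\sqrt g$. It is jointly continuous in $(\theta,\sqrt g)$ and equals $I_{\theta_0}/2$ at $(\theta_0,r_{\theta_0})$. Write $\theta=T(g_n)+x/\sqrt n$. Then
$$2n\{D_H(g_n,f_\theta)-D_H(g_n,f_{T(g_n)})\}\to x^TI_{\theta_0}x/2 .$$
For large $n$, the left side is at least $c|x|^2$ when $\theta$ lies in a small fixed ball around $\theta_0$, on which $\pi$ is bounded. Outside that ball it is at least $cn$, by compactness and injectivity. Dominated convergence with weight $1+|x|$ proves both claims. $\Box$

The second lemma is an asymptotic form of the optimality of the usual normal interval; compare Joshi (1969).

**Lemma 3.** *Let $(d_n,w_n)$ take values in $\mathbb R\times[0,\infty)$, and let $N$ be an independent standard normal. Suppose that $\limsup_nE\,\Gamma_K(d_n+N,w_n)\le1$ for every $K\ge1$. Then, for $z>0$,*
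$$\limsup_nP(|d_n+N|\le zw_n)\le2\Phi(z)-1.$$
*If the probability converges to this bound, then $(d_n,w_n)\to(0,1)$ in probability.*

**Proof.** Pass to a subsequence along which the law of $(d_n,w_n)$ converges vaguely to a subprobability measure $M$. Lower semicontinuity gives $\int E\,\Gamma_K(d+N,w)\,dM\le1$. Letting $K\to\infty$ gives $\int w^2dM\le1$ by monotone convergence.

Let $k(d,w)=P(|d+N|\le zw)$, a continuous function. If $w>K$ and $|e|\le zw$, then $\Gamma_K(e,w)\ge K^2/(1+z^2)$. Hence
$$\limsup_nE\big[k(d_n,w_n)1\{w_n>K\}\big]\le(1+z^2)/K^2 .$$
Also $k(d,w)\to0$ as $|d|\to\infty$, uniformly in $w\le K$. Mass escaping to infinity therefore contributes nothing, and $E\,k(d_n,w_n)\to\int k\,dM$.

Complete $M$ to a probability measure by placing its missing mass at $(0,0)$, where $k$ vanishes. We have $k(d,w)\le2\Phi(zw)-1$, with strict inequality when $d\ne0$ and $w>0$. The right side is strictly increasing and strictly concave in $w\ge0$, and $\int w\,dM\le1$. Jensen's inequality gives $\int k\,dM\le2\Phi(z)-1$, with equality only if $M$ is the point mass at $(0,1)$. Since the subsequence can be chosen inside any given one, both claims follow. $\Box$
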